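\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Lap}{\mathfrak{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Weighted admissibility for contraction semigroups\\ and Laplace--Carleson embeddings}
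\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise infinite-time $L^2_w$-admissibility of scalar control operators for every contraction semigroup on a Hilbert space and every non-decreasing weight $w$. The criterion involves only the norms $\|(z-A)^{-1}B\|$. It consists of the weighted Weiss condition and a fourth-power estimate on Carleson squares, and for $w=1$ it is the theorem of Jacob and Partington. We also determine the non-decreasing weights for which the Weiss condition suffices on its own. For doubling weights, monotone or not, we characterise the bounded Laplace--Carleson embeddings $L^2_w\to L^2(\mu)$ by testing on Carleson squares. This solves Kucik's Carleson measure problem for the spaces $A^2_{(m)}$ with $m<\infty$.
\end{abstract}

\section{Introduction}

Let $A$ generate a contraction semigroup on a Hilbert space, and let $B$ be a control operator with scalar input. Jacob and Partington \cite{JP} proved a conjecture of Weiss \cite{Weiss} in this setting: $B$ is admissible for inputs in $L^2(0,\infty)$ exactly when $\re(z)\|(z-A)^{-1}B\|^2$ is bounded on the right half-plane $\Cp$. For inputs in $L^2_{t^\alpha}(0,\infty)$, $0<\alpha<1$, the analogous bound is necessary, but Wynn \cite{Wynn1} showed that it is not sufficient even for normal $A$. Kucik \cite{K1,K2} studied a large class of weights, including increasing ones, for diagonal semigroups. There the question is to describe the Carleson measures of certain spaces $A^2_{(m)}$. He found necessary conditions and sufficient conditions, and ended \cite{K2} with the problem of finding one which is both.

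Our main purpose is to characterise admissibility for all contraction semigroups on Hilbert spaces, with scalar input, and all non-decreasing weights. In particular, for $0<\alpha<1$ we show that $B$ is $L^2_{t^\alpha}$-admissible if and only if
\begin{equation}\label{eq:power}
\int_{Q}\|(z-A)^{-1}B\|^4\,x^{1+\alpha}\,dx\,dy\le C\,\re(a)^2\,\|(a-A)^{-1}B\|^2
\end{equation}
for every Carleson square $Q$, where $a$ is the centre of $Q$ and $z=x+iy$. We know of no earlier resolvent criterion for these weights which covers all contraction semigroups. Our second purpose is to solve Kucik's problem for every finite $m$, with no restriction on the support of the measure.

Section \ref{sec:adm} contains the definitions and an account of earlier work. In Section \ref{sec:emb} we prove an embedding theorem for non-decreasing weights. In Section \ref{sec:measure} we attach to $(A,B)$ a measure which plays the role that the eigenvalues play for a diagonal system. The main result is Theorem \ref{thm:main} in Section \ref{sec:main}. Among its corollaries is a description of the non-decreasing weights for which the weighted Weiss conjecture holds. Section \ref{sec:zen} treats doubling weights and the spaces $A^2_{(m)}$.

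\section{Admissibility for contraction semigroups}\label{sec:adm}

Let $(\T_t)_{t\ge0}$ be a strongly continuous contraction semigroup on a complex Hilbert space $H$, with generator $A$. Put $R(z)=(z-A)^{-1}$. We always write $z=x+iy$, so that $\|R(z)\|\le 1/x$ on $\Cp$. The semigroup extends to $\cD(A^*)'$, the completion of $H$ in the norm $\|R(1)\,\cdot\,\|$, and $R(z)$ maps this space into $H$; see \cite{TW}. A scalar control operator $B$ is identified with the vector $b=B1\in\cD(A^*)'$. We call $(A,B)$ a \emph{contraction system}.

A \emph{weight} is a measurable function $w:(0,\infty)\to(0,\infty]$ such that $\sigma:=1/w$ satisfies $0<\int_0^T\sigma<\infty$ for all $T>0$. Functions in $L^2_w=L^2((0,\infty),w\,dt)$ vanish where $w=\infty$, so finite time intervals are included. If $u\in L^2_w$ has bounded support, then $u$ is integrable, and we put
\[
\Phi u:=\int_0^\infty u(t)\T_tb\,dt .
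\]

\begin{definition}
Let $\cA\in[0,\infty]$ be the least constant such that $\|\Phi u\|_H^2\le\cA\|u\|^2_{L^2_w}$ for all such $u$. The operator $B$ is \emph{$L^2_w$-admissible} if $\cA<\infty$.
\end{definition}

This is the notion used in \cite{JPP14,K2}. By duality, $\cA$ is also the least constant in
\begin{equation}\label{eq:dual}
\int_0^\infty|\langle\T_tb,v\rangle|^2\sigma(t)\,dt\le\cA\|v\|^2\qquad(\forall v\in\cD(A^*)).
\end{equation}
Thus our results apply equally to scalar observation operators with output weight $\sigma$. Notice that if $\sigma$ were not integrable near $0$, then \eqref{eq:dual} would force $b=0$.

Suppose now that $w$ is non-decreasing. We may take it to be left-continuous. Define a function $\kappa$ on $[0,\infty)$ and a positive measure $\rho$ on $(0,\infty)$ by
\[
\kappa(x):=x\int_0^{1/x}\sigma(t)\,dt,\qquad \kappa(0):=\lim_{t\to\infty}\sigma(t),\qquad \sigma(1/x)=\kappa(0)+\rho(0,x].
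\]
Then $\kappa$ is non-decreasing and $\kappa(x)/x$ is non-increasing. We have
\begin{equation}\label{eq:kappa}
\kappa(x)\ge\sigma(1/x),\qquad \kappa(x)\ge\min(1,x/r)\,\kappa(r)\qquad(x,r>0).
\end{equation}

Intervals $I,J\subset\R$ are bounded and of the form $[c,d)$. The \emph{Carleson square} over $I$ and its right half are
\[
Q_I:=\{z:0\le x<|I|,\ y\in I\},\qquad T_I:=\{z\in Q_I:x\ge|I|/2\},
\]
and $a_I$ is the centre of $Q_I$.

\begin{definition}
Put $G(z):=x\|R(z)b\|^2$. Let $\cW$ and $\cN$ be the least constants in $[0,\infty]$ such that
\begin{align}
\kappa(x)G(z)&\le\cW&&(\forall z\in\Cp),\tag{W}\label{eq:W}\\
\int_{Q_I}G(z)^2\,d\rho(x)\,dy&\le\cN\,|I|\,G(a_I)&&(\forall I).\tag{N}\label{eq:N}
\end{align}
\end{definition}

For power weights \eqref{eq:W} is the weighted Weiss condition of Haak and Le Merdy \cite{HLM}, who proved its sufficiency for bounded analytic semigroups with square function estimates. For decreasing powers it is sufficient for normal semigroups \cite{Wynn0}, but not for the shift \cite{Wynn2}. Further results for those weights, on shifts and on hypercontractive semigroups, are in \cite{JRW,JPPW}. Diagonal semigroups with the non-increasing weights that come from Zen spaces are treated in \cite{JPP13,JPP14}.

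For increasing powers and normal semigroups one is led to Carleson measures for Dirichlet-type spaces \cite{Wynn1}. Testing conditions for such embeddings go back to Kerman and Sawyer \cite{KS} and to Arcozzi, Rochberg and Sawyer \cite{ARS}. Condition \eqref{eq:N} is an operator counterpart of these, and of the potential-theoretic conditions of Maz'ya and Verbitsky \cite{MV}.

Up to the end of Section \ref{sec:main}, the constants implied by $\lesssim$ and $\approx$ are absolute unless we say otherwise.

\section{Laplace--Carleson embeddings for non-decreasing weights}\label{sec:emb}

By a \emph{measure} we mean a positive Borel measure $\mu$ on $\overline{\Cp}$ which is finite on bounded sets. Let $\Lap u(z)=\int_0^\infty e^{-tz}u(t)\,dt$. Given any weight $w$, let $\cC(\mu)$ be the least constant such that
\[
\int|\Lap u|^2\,d\mu\le\cC(\mu)\|u\|^2_{L^2_w}
\]
for all $u\in L^2_w$ with bounded support. By duality it is also the least constant such that, for all $g\in L^2(\mu)$ with bounded support,
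\[
\int_0^\infty|\widehat g(t)|^2\sigma(t)\,dt\le\cC(\mu)\|g\|^2_{L^2(\mu)},\qquad\text{where}\quad\widehat g(t):=\int e^{-tz}g(z)\,d\mu(z).
\]
Let $\cE(\mu)$ be the least constant in this inequality when $g$ runs over the functions $1_{Q_I}$ only, and put
\[
\cB(\mu):=\sup_I\ \mu(Q_I)\int_0^{1/|I|}\sigma(t)\,dt .
\]
If $c$ is the midpoint of $I$, then $\re e^{-t(z-ic)}\ge e^{-1}\cos\frac12$ for $z\in Q_I$ and $0<t\le1/|I|$. Hence $|\widehat{1_{Q_I}}(t)|\gtrsim\mu(Q_I)$ for these $t$, and
\begin{equation}\label{eq:BEC}
\cB(\mu)\lesssim\cE(\mu)\le\cC(\mu).
\end{equation}

\emph{Carleson's theorem} \cite{Garnett} states that $\cC(\mu)\lesssim\sup_I\mu(Q_I)/|I|$ when $w=1$. (The part of $\mu$ on $i\R$ then has a bounded density and is covered by Plancherel's theorem.) Expansion in an orthonormal basis gives the same bound for functions $u$ with values in a Hilbert space.

Let $\mathscr D$ be the grid of dyadic intervals. We need the dyadic Carleson lemma in a form where $\mu(Q_J)$ is replaced by an arbitrary majorant. The usual proof applies, and works for shifted dyadic grids as well.

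\begin{lemma}\label{lem:dyadic}
Let $M(J)\ge\mu(Q_J)$ and $\gamma_J\ge0$ for $J\in\mathscr D$. Suppose that $\sum_{J\subset I}\gamma_J\le KM(I)$ for all $I\in\mathscr D$. Then, omitting the terms with $M(J)=0$,
\[
\sum_{J\in\mathscr D}\gamma_J\Big(\frac1{M(J)}\int_{Q_J}|g|\,d\mu\Big)^2\le8K\|g\|^2_{L^2(\mu)}.
\]
\end{lemma}

\begin{proof}
It is enough to sum over a finite family. Write $g_J$ for the quantity in brackets. If $g_J>\lambda$, then $\int_{Q_J\cap\{|g|>\lambda/2\}}|g|\,d\mu\ge\lambda M(J)/2$. The maximal intervals of the family with $g_J>\lambda$ have disjoint squares, so
\[
\sum_{g_J>\lambda}\gamma_J\le\frac{2K}\lambda\int_{\{|g|>\lambda/2\}}|g|\,d\mu .
\]
Now integrate against $2\lambda\,d\lambda$.
\end{proof}

For a non-decreasing weight put $\rho_j:=\rho[2^{j-1},2^j)$, and write $\rho_J:=\rho_j$ when $|J|=2^j$.

\begin{prop}\label{prop:tree}
Let $w$ be a non-decreasing weight. Suppose that numbers $M(J)\ge\mu(Q_J)$ satisfy
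\begin{equation}\label{eq:tree}
\sum_{J\in\mathscr D,\ J\subset I}\frac{\rho_J}{|J|}M(J)^2\le KM(I)\qquad(\forall I\in\mathscr D).
\end{equation}
Then $\cC(\mu)\lesssim\cB(\mu)+K$. For each $\tau\ge0$, the embedding constant of $\mu$ for the weight $w(|t-\tau|)$ obeys the same bound.
\end{prop}

\begin{proof}
First let $f$ have bounded support in $\{x<2^j\}$, and let $Z\subset[0,\infty)$ be an interval of length at most $2^{2-j}$. We claim that
\begin{equation}\label{eq:near}
\int_Z|\widehat f|^2\,dt\lesssim2^{-j}\sum_{J\in\mathscr D,\ |J|=2^j}\Big(\int_{Q_J}|f|\,d\mu\Big)^2 .
\end{equation}
By scaling we may take $j=0$. Multiplying $f$ by $e^{-t_0z}$, where $t_0=\inf Z$, we may take $Z\subset[0,4]$. Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge1_{[0,4]}$. Two integrations by parts give
\[
\Big|\int_\R\chi(t)e^{-t(z+\bar\zeta)}\,dt\Big|\lesssim(1+|\im(z-\zeta)|)^{-2}\qquad(0\le\re z,\re\zeta<1).
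\]
Expanding $\int\chi|\widehat f|^2$ and using Young's inequality on $\mathbb Z$ proves \eqref{eq:near}.

Next, since $\kappa$ is non-decreasing,
\begin{equation}\label{eq:kmu}
\int_{Q_I}\kappa(x)\,d\mu\le\kappa(|I|)\mu(Q_I)\le\cB(\mu)|I| .
\end{equation}
Apply the dual form of Carleson's theorem to the measure $\kappa\,d\mu$ and the function $f/\kappa$. Whenever $\kappa$ is bounded away from zero on the support of $f$, this gives
\begin{equation}\label{eq:far}
\int_0^\infty|\widehat f|^2\,dt\lesssim\cB(\mu)\int\frac{|f|^2}{\kappa(x)}\,d\mu .
\end{equation}

Let $Z_j=\{t\ge0:|t-\tau|\le2^{1-j}\}$. Then $\sigma(|t-\tau|)\le\kappa(0)+\sum_j\rho_j1_{Z_j}(t)$. On $Z_j$ we split $g=g1_{\{x\ge2^j\}}+g1_{\{x<2^j\}}$, and we apply \eqref{eq:far} to the first part and \eqref{eq:near} to the second. If $\kappa(0)>0$ we also apply \eqref{eq:far} to $g$ itself. The result is
\begin{align*}
\int_0^\infty|\widehat g(t)|^2\sigma(|t-\tau|)\,dt&\lesssim\cB(\mu)\int|g|^2\,\frac{\kappa(0)+\sum_{2^j\le x}\rho_j}{\kappa(x)}\,d\mu\\
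&\qquad+\sum_{J\in\mathscr D}\frac{\rho_J}{|J|}\Big(\int_{Q_J}|g|\,d\mu\Big)^2,
\end{align*}
where $0/0=0$. The fraction in the first term is at most $1$, by \eqref{eq:kappa}. The second term is at most $8K\|g\|^2$, by Lemma \ref{lem:dyadic} with $\gamma_J=\rho_JM(J)^2/|J|$.
\end{proof}

\begin{example}\label{ex:mult}
Let $w$ be non-decreasing and let $\cB(\mu)<\infty$. On $H=L^2(\mu)$ let $A$ be multiplication by $-\bar\zeta$, and let $b=1$. If $I_k$ has midpoint $y$ and length $2^kx$, then
\[
G(z)=x\int\frac{d\mu(\zeta)}{|z+\bar\zeta|^2}\lesssim\frac1x\sum_{k\ge0}4^{-k}\mu(Q_{I_k})\lesssim\frac{\cB(\mu)}{\kappa(x)} .
\]
So $b\in\cD(A^*)'$ and $\cW\lesssim\cB(\mu)$. Since $|a_I+\bar\zeta|\le2|I|$ on $Q_I$, we also have $\mu(Q_I)\le8|I|G(a_I)$. Finally $|\Phi u|=|\Lap\bar u|$, so $\cA=\cC(\mu)$. The system is diagonal when $\mu$ is atomic.
\end{example}

\section{The measure of a contraction system}\label{sec:measure}

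We recall a standard construction \cite{SNF}. The form $-2\re\langle A\xi,\xi\rangle$ is non-negative on $\cD(A)$. It therefore equals $\|D\xi\|^2$ for some operator $D$ from $\cD(A)$ to a Hilbert space $E$, bounded in the graph norm. The semigroup is isometric for the seminorm $\lim_{t\to\infty}\|\T_t\xi\|$, and an isometric semigroup extends to a unitary group. Hence there are a contraction $P$ from $H$ to another Hilbert space, and a unitary group $\mathbb U_t=\int_\R e^{it\eta}\,d\Pi(\eta)$ on that space, with $P\T_t=\mathbb U_tP$ and $\|P\xi\|=\lim_{t\to\infty}\|\T_t\xi\|$. Integrating the derivative of $\|\T_t\xi\|^2$ gives
\begin{equation}\label{eq:energy}
\|\xi\|^2=\|P\xi\|^2+\int_0^\infty\|D\T_t\xi\|^2\,dt\qquad(\xi\in\cD(A)).
\end{equation}

Let $d\Omega=\frac2\pi x\,dx\,dy$ on $\Cp$. Plancherel's theorem on vertical lines yields the Littlewood--Paley identity
\begin{equation}\label{eq:LP}
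\int_0^\infty\langle f_1,f_2\rangle\,dt=\int\langle(\Lap f_1)',(\Lap f_2)'\rangle\,d\Omega\qquad(f_1,f_2\in L^2((0,\infty);E)).
\end{equation}
For $\xi\in\cD(A)$ the function $DR(z)\xi$ is the Laplace transform of $D\T_t\xi$. Therefore
\begin{equation}\label{eq:theta}
\begin{gathered}
\|DR(z)\xi\|^2\le\frac{\|\xi\|^2}{2x},\qquad\int_\R\|DR(z)\xi\|^2\,dy\le2\pi\|\xi\|^2,\\
\int\|DR(z)^2\xi\|^2\,d\Omega\le\|\xi\|^2 .
\end{gathered}
\end{equation}
These bounds extend to all $\xi\in H$ by density and Fatou's lemma.

\begin{definition}
Put $\phi(z):=DR(z)^2b$. The \emph{measure of the system} $(A,B)$ is the measure $\mu_B$ given by
\[
d\mu_B=\|\phi\|^2\,d\Omega\ \text{ on }\Cp,\qquad d\mu_B(i\eta)=(1+\eta^2)\,d\|\Pi(\eta)PR(1)b\|^2\ \text{ on }i\R .
\]
\end{definition}

This measure does not depend on the weight.

\begin{lemma}\label{lem:box}
For every interval $I$ we have $\mu_B(Q_I)\le14\,|I|\,G(a_I)$.
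\end{lemma}

\begin{proof}
Let $a=a_I$ and $\xi=R(a)b$. Then $|I|^2\|\xi\|^2=2|I|G(a)$, and $|z-a|\le|I|$ on $Q_I$. The resolvent identity reads
\begin{equation}\label{eq:res}
R(z)b=\xi+(a-z)R(z)\xi .
\end{equation}
Hence $\phi(z)=DR(z)\xi+(a-z)DR(z)^2\xi$, and \eqref{eq:theta} gives $\mu_B(Q_I\cap\Cp)\le6|I|^2\|\xi\|^2$.

Similarly, $\xi=R(1)b+(1-a)R(a)R(1)b$, so that
\[
P\xi=\int\frac{1-i\eta}{a-i\eta}\,d\Pi(\eta)\,PR(1)b,\qquad\|P\xi\|^2=\int_{i\R}\frac{d\mu_B(z)}{|a-z|^2}.
\]
Thus $\mu_B(Q_I\cap i\R)\le|I|^2\|\xi\|^2$.
\end{proof}

The next argument uses \eqref{eq:LP} to estimate a Hankel form. This device is classical; see \cite{RW} for Dirichlet-type spaces and \cite{Treil} for the unweighted vector-valued case.

\begin{prop}\label{prop:transfer}
For every contraction system and every non-decreasing weight, $\cA\lesssim\cC(\mu_B)$.
\end{prop}

\begin{proof}
Let $u\in C_c^\infty(0,\infty)$ and $V=\Lap\bar u$. Integration by parts gives
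\[
\Phi u=\int_0^\infty(u+u')\T_tR(1)b\,dt=\int_0^\infty(u+2u'+u'')\T_tR(1)^2b\,dt .
\]
The first formula shows that $\|P\Phi u\|^2=\int_{i\R}|V|^2\,d\mu_B$. The second shows that $b\mapsto\Phi u$ is continuous from $\cD(A^*)'$ to $\cD(A)$.

Let $\psi\in C_c^\infty((0,\infty);E)$ and $\Psi=\Lap\psi$. We claim that
\begin{equation}\label{eq:green}
\int_0^\infty\langle D\T_s\Phi u,\psi(s)\rangle\,ds=-\int\langle\phi,V\Psi'+V'\Psi\rangle\,d\Omega .
\end{equation}
If $b\in\cD(A)$, the left side equals $\int_0^\infty\langle D\T_tb,(\bar u*\psi)(t)\rangle\,dt$, and \eqref{eq:green} is a case of \eqref{eq:LP}. In general, \eqref{eq:theta} and the resolvent identity give
\[
x\|\phi(z)\|\lesssim x^{-1/2}(1+|z|)\,\|R(1)b\|,
\]
while $(V\Psi)'$ is bounded on $\Cp$ and decays there faster than any power of $|z|$. So both sides of \eqref{eq:green} are continuous in $b\in\cD(A^*)'$, and the claim follows by density.

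By \eqref{eq:LP} and the Cauchy--Schwarz inequality, the term containing $V\Psi'$ is at most $\|V\|_{L^2(\mu_B)}\|\psi\|_{L^2}$ in modulus. Now \eqref{eq:energy} yields
\begin{equation}\label{eq:two}
\|\Phi u\|\le2\|V\|_{L^2(\mu_B)}+\sup_{\|\psi\|_{L^2}\le1}\int|V'|\,\|\phi\|\,\|\Psi\|\,d\Omega .
\end{equation}

Suppose in addition that $u\in L^2_w$. Then $\|V\|^2_{L^2(\mu_B)}\le\cC(\mu_B)\|u\|_{L^2_w}^2$. The square of the integral in \eqref{eq:two} is at most
\[
\int\frac{|V'|^2}{\kappa(x)}\,d\Omega\cdot\int_{\Cp}\|\Psi\|^2\kappa(x)\,d\mu_B .
\]
The second factor is $\lesssim\cB(\mu_B)\lesssim\cC(\mu_B)$, by \eqref{eq:kmu}, Carleson's theorem and \eqref{eq:BEC}. By \eqref{eq:kappa} we have $1/\kappa(x)\le(1+1/(xt))w(t)$. So the first factor is
\[
4\int_0^\infty|u(t)|^2t^2\int_0^\infty\frac{xe^{-2xt}}{\kappa(x)}\,dx\,dt\le3\|u\|^2_{L^2_w}.
\]
This proves $\|\Phi u\|^2\lesssim\cC(\mu_B)\|u\|^2_{L^2_w}$ for $u\in C_c^\infty\cap L^2_w$. Every element of $L^2_w$ with bounded support is a limit of such functions in both $L^2_w$ and $L^1$, which finishes the proof.
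\end{proof}

\section{A resolvent criterion for weighted admissibility}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $A$ generate a contraction semigroup on a Hilbert space, let $B$ be a scalar control operator, and let $w$ be a non-decreasing weight. The following are equivalent.
\begin{enumerate}
\item $B$ is $L^2_w$-admissible.
\item The resolvent conditions \eqref{eq:W} and \eqref{eq:N} hold with finite constants.
\item The Laplace--Carleson embedding $\Lap:L^2_w\to L^2(\mu_B)$ is bounded.
\end{enumerate}
Moreover $\cA\approx\cW+\cN\approx\cC(\mu_B)$, with absolute constants.
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:transfer}, it suffices to prove the three estimates below.

\emph{Step 1: $\cW\lesssim\cA$.} Fix $z\in\Cp$ and $v\in\cD(A^*)$, and put $h(t)=\langle\T_tb,v\rangle$. Applying \eqref{eq:dual} to $\T_s^*v$ gives
\[
\int_s^\infty|h(t)|^2\sigma(t-s)\,dt\le\cA\|v\|^2\qquad(s\ge0).
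\]
Average over $0<s<1/x$ and add the inequality for $s=0$. Since
\[
\kappa(x)\le x\int_0^t\sigma(s)\,ds+\sigma(t)\qquad(0<t<1/x),
\]
we obtain $\kappa(x)\int_0^{1/x}|h|^2\le2\cA\|v\|^2$. Replacing $v$ by $\T^*_{n/x}v$ gives the same bound on $[n/x,(n+1)/x]$. Therefore
\[
|\langle R(z)b,v\rangle|=|\Lap h(z)|\le\sum_{n\ge0}e^{-n}\Big(\frac{2\cA}{x\kappa(x)}\Big)^{1/2}\|v\|,
\]
and $\cW\le6\cA$.

\emph{Step 2: $\cN\lesssim\cA$.} Fix $I$, and let $a=a_I$ and $\xi=R(a)b$. We test \eqref{eq:dual} on the vector $v=R(a)^*\xi\in\cD(A^*)$. For this vector
\[
\|v\|\le2\|\xi\|/|I|,\qquad h(t)=\langle\T_tb,v\rangle=\langle\T_t\xi,\xi\rangle .
\]
Extend $h$ to $\R$ by $h(-t)=\overline{h(t)}$. A contraction semigroup has a unitary dilation \cite{SNF}, so $h$ is the Fourier transform of a finite positive measure. The same is then true of $|h|^2$.

For $x>0$ the function $\Lambda(t)=\max(1-x|t|,0)$ has a non-negative Fourier transform. Following a classical argument of Wiener, we deduce that
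\[
\int_\R\Lambda(t-c)|h(t)|^2\,dt\le\int_\R\Lambda(t)|h(t)|^2\,dt\le2\int_0^{1/x}|h|^2\qquad(c\in\R).
\]
So the integral of $|h|^2$ over any interval of length $1/x$ is at most $4\int_0^{1/x}|h|^2$. It follows that
\[
\int_\R|\Lap h(x+iy)|^2\,dy=2\pi\int_0^\infty e^{-2xt}|h(t)|^2\,dt\lesssim\int_0^{1/x}|h|^2 .
\]
Integrate against $d\rho(x)$, and use $\rho(0,1/t]\le\sigma(t)$ and \eqref{eq:dual}. This gives
\begin{equation}\label{eq:Lh}
\int_{\Cp}|\Lap h|^2\,d\rho\,dy\lesssim\int_0^\infty|h|^2\sigma\,dt\lesssim\cA\,\frac{\|\xi\|^2}{|I|^2}.
\end{equation}

On the other hand, $A$ is dissipative, so
\[
x\|R(z)\xi\|^2\le\re\langle R(z)\xi,(z-A)R(z)\xi\rangle=\re\Lap h(z).
\]
With \eqref{eq:res} this shows that $G(z)\le4G(a)+2|I|^2|\Lap h(z)|$ on $Q_I\cap\Cp$. Also $\rho(0,|I|)\le2\kappa(\re a)$, by \eqref{eq:kappa}. Hence \eqref{eq:Lh} yields
\[
\int_{Q_I}G^2\,d\rho\,dy\lesssim|I|\,\kappa(\re a)\,G(a)^2+\cA|I|^2\|\xi\|^2\lesssim(\cW+\cA)\,|I|\,G(a).
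\]
Now use Step 1.

\emph{Step 3: $\cC(\mu_B)\lesssim\cW+\cN$.} Put $M(I):=14|I|G(a_I)$. For $z\in T_J$ the resolvent identity gives $\|R(a_J)b\|\le3\|R(z)b\|$, and so $G(a_J)\le9G(z)$. The sets $T_J$, $J\in\mathscr D$, are disjoint. Thus for $I\in\mathscr D$,
\begin{equation}\label{eq:Mtree}
\sum_{J\in\mathscr D,\ J\subset I}\frac{\rho_J}{|J|}M(J)^2\lesssim\sum_{J\in\mathscr D,\ J\subset I}\int_{T_J}G^2\,d\rho\,dy\lesssim\cN M(I).
\end{equation}
Let $\mu$ be any measure with $\mu(Q_I)\le M(I)$ for all $I$. Then $\cB(\mu)\le28\cW$ by \eqref{eq:kappa}, and Proposition \ref{prop:tree} gives $\cC(\mu)\lesssim\cW+\cN$. By Lemma \ref{lem:box}, this applies to $\mu_B$.
\end{proof}

For $w=1$ we have $\kappa=1$ and $\rho=0$, and we recover the theorem of \cite{JP}. Conditions 1 and 2 are unchanged by passing to an equivalent norm on $H$. Their equivalence therefore holds for semigroups similar to contraction semigroups. A finite-dimensional input space is handled one column of $B$ at a time.

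\begin{corollary}
Let $0<\alpha<1$. A contraction system is $L^2_{t^\alpha}$-admissible if and only if \eqref{eq:power} holds, with one constant $C$, for all Carleson squares.
\end{corollary}

\begin{proof}
Here $d\rho=\alpha x^{\alpha-1}dx$ and $\kappa(x)=x^\alpha/(1-\alpha)$, so \eqref{eq:power} is \eqref{eq:N}. Restrict the integral in \eqref{eq:N} to $T_I$, where $G\ge G(a_I)/9$. We find that $|I|^\alpha G(a_I)$ is bounded, which is \eqref{eq:W}.
\end{proof}

Since $G$ appears on both sides of \eqref{eq:N}, it is not evident that admissibility passes to a system with a smaller resolvent. Nor is it evident that admissibility keeps the state bounded, because $L^2_w$ is not invariant under reversal of time. Both statements are true.

\begin{corollary}\label{cor:compare}
Let $w$ be a non-decreasing weight, and let $(A,B)$ be an $L^2_w$-admissible contraction system.
\begin{enumerate}
\item Every contraction system $(A_1,B_1)$ with $\|(z-A_1)^{-1}B_1\|\le C\|(z-A)^{-1}B\|$ on $\Cp$ is $L^2_w$-admissible.
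\item For all $f\in L^2_w$ and $\tau>0$ we have $\big\|\int_0^\tau\T_{\tau-t}Bf(t)\,dt\big\|^2\lesssim\cA\|f\|^2_{L^2_w}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1, we may take $C=1$. By Lemma \ref{lem:box}, Step 3 for the system $(A,B)$ applies to $\mu=\mu_{B_1}$. Now use Proposition \ref{prop:transfer}.

For 2, the integral is $\Phi u$ with $u(t)=f(\tau-t)1_{(0,\tau)}(t)$. If $f$ is supported in $[\tau/2,\tau]$, then $\|u\|_{L^2_w}\le\|f\|_{L^2_w}$ and we are done. By density it remains to treat $f\in C_c^\infty(0,\tau/2)\cap L^2_w$. In \eqref{eq:two} we then have $V'=\tau e^{-\tau z/2}V_1$, where $V_1$ is the Laplace transform of
\[
-\Big(\frac t\tau+\frac12\Big)\overline{f(\tau/2-t)}\,1_{(0,\tau/2)}(t).
\]
By Step 3 and Proposition \ref{prop:tree} for the weights $w(|t-\tau|)$ and $w(|t-\tau/2|)$, the norms of $V$ and $V_1$ in $L^2(\mu_B)$ are $\lesssim\cA^{1/2}\|f\|_{L^2_w}$. Finally, $\int\tau^2e^{-\tau x}\|\Psi\|^2\,d\Omega\le4\|\psi\|_{L^2}^2$, so the supremum in \eqref{eq:two} is at most $2\|V_1\|_{L^2(\mu_B)}$.
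\end{proof}

Kucik \cite[Theorem 4]{K2} proved that a half-plane version of the condition of \cite{ARS} is sufficient for a Carleson embedding, and raised the question of necessity. For $L^2$ and non-decreasing weights, the following version is necessary and sufficient.

\begin{corollary}\label{cor:tree}
For every non-decreasing weight and every measure $\mu$,
\[
\cC(\mu)\approx\cB(\mu)+\sup_{I\in\mathscr D}\frac1{\mu(Q_I)}\sum_{J\in\mathscr D,\ J\subset I}\frac{\rho_J}{|J|}\mu(Q_J)^2 .
\]
\end{corollary}

\begin{proof}
The upper bound for $\cC(\mu)$ is Proposition \ref{prop:tree}. Conversely, let $\cC(\mu)<\infty$. Then $\cB(\mu)\lesssim\cC(\mu)$, and the system of Example \ref{ex:mult} has $\cN\lesssim\cC(\mu)$ by Theorem \ref{thm:main}. Its numbers $M(J)$ majorise $\mu(Q_J)$ and satisfy \eqref{eq:Mtree}. Apply Lemma \ref{lem:dyadic} with $\gamma_J=\rho_JM(J)^2/|J|$ and $g=1_{Q_I}$.
\end{proof}

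We can now say exactly when \eqref{eq:N} is redundant.

\begin{corollary}\label{cor:weiss}
For a non-decreasing weight $w$ the following are equivalent.
\begin{enumerate}
\item Every contraction system with $\cW<\infty$ is $L^2_w$-admissible.
\item Every diagonal contraction system with $\cW<\infty$ is $L^2_w$-admissible.
\item We have $\inf w>0$, and either $w$ is bounded or $1/w\in L^1(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We show that each statement is equivalent to the finiteness of
\[
\Sigma:=\sum_{j\in\mathbb Z}\frac{\rho_j}{\kappa(2^j)}\approx\int_0^\infty\frac{d\rho(r)}{\kappa(r)} .
\]
The supremum in Corollary \ref{cor:tree} is at most $\Sigma\,\cB(\mu)$. So if $\Sigma<\infty$, then $\cA\lesssim\cC(\mu_B)\lesssim(1+\Sigma)\cW$, and 1 and 2 hold.

Suppose that $\Sigma=\infty$. The function $k(r)=r/\kappa(r)$ satisfies $k(r/2)\le k(r)\le2k(r/2)$. Give $[0,2^n)$ the mass $k(2^n)$, and distribute it as follows. If the mass of a dyadic interval $J$ is at most $k(|J|/2)$, pass all of it to the left half of $J$. Otherwise divide it equally between the two halves. By induction, each non-zero mass lies in $(k(|J|)/2,k(|J|)]$. Stop at $|J|=2^{-n}$ and place the mass of $J$ at $a_J$.

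The resulting measure $\mu_n$ has $\mu_n(Q_J)\le k(|J|)$ for all $J\in\mathscr D$, and hence $\cB(\mu_n)\le4$. Corollary \ref{cor:tree} with $I=[0,2^n)$ gives
\[
\cC(\mu_n)\gtrsim\sum_{|j|\le n}\frac{\rho_j}{\kappa(2^j)}\longrightarrow\infty .
\]
Choose $n_l$ with $\cC(\mu_{n_l})\ge4^l$ and put $\mu=\sum_{l\ge1}2^{-l}\mu_{n_l}$. This measure is atomic, $\cB(\mu)\le4$ and $\cC(\mu)=\infty$. By Example \ref{ex:mult}, 1 and 2 fail.

If 3 holds, then $\rho$ is finite, and either $\kappa(0)>0$ or $\int d\rho(r)/r<\infty$. In both cases $\Sigma<\infty$; in the second we use $\kappa(r)\ge\kappa(1)\min(1,r)$.

Conversely, let $\Sigma<\infty$. Choose a compact subset of $(0,\infty)$ outside which $\int d\rho/\kappa\le1/2$. In the formula
\[
\kappa(x)=\kappa(0)+\int_0^\infty\min(1,x/r)\,d\rho(r),
\]
the complement of that set contributes at most $\kappa(x)/2$, by \eqref{eq:kappa}. So $\kappa(x)\le2\kappa(0)+C\min(1,x)$ for some $C$. Hence $\sigma$ is bounded. If $w$ is unbounded, then $\kappa(0)=0$ and $\int_0^{1/x}\sigma=\kappa(x)/x\le C$ for all $x$. This is 3.
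\end{proof}

Thus the weighted Weiss conjecture for contraction systems is true for $w=1+t^2$. It is false for $w=1+t$, and even for $w=\log(e+t)$.

\begin{example}
Let $S$ be the set of non-negative integers whose digits in base $4$ are all $0$ or $1$. On $\ell^2(S)$ let $Ae_n=(-1+in)e_n$ and $b_n=1$, and let $w=t^\alpha$ with $0<\alpha<1$. This is Example \ref{ex:mult} for $\mu=\sum_{n\in S}\delta_{1+in}$. We have $\mu(Q_J)=0$ for $|J|\le1$, and $\mu(Q_J)\lesssim|J|^{1/2}$ always. Moreover, $\mu(Q_J)\in\{0,2^j\}$ for dyadic $J$ of length $4^j$. Since $\rho_J/|J|=(1-2^{-\alpha})|J|^{\alpha-1}$, Corollary \ref{cor:tree} shows that $B$ is admissible exactly when $\alpha<1/2$. Condition \eqref{eq:W} holds exactly when $\alpha\le1/2$.

The same conclusions hold for $A+A_0$, which need not be normal, whenever $\|A_0\|<1$. Indeed, $A+A_0$ generates a contraction semigroup, $\|R(z)\|\le1$, and $(z-A-A_0)^{-1}b=(1-R(z)A_0)^{-1}R(z)b$. So Corollary \ref{cor:compare} applies in both directions.
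\end{example}

\begin{remark}
Already for $w=1$, the resolvent criterion fails for general bounded semigroups \cite{JZ} and for infinite-dimensional input spaces \cite{JPP02}. The monotonicity assumption cannot be dropped either. For $w=t^{-\beta}$, $0<\beta<1$, the example in \cite{Wynn2} gives by duality a contraction system with $G(z)\le Cx^\beta$ which is not admissible. The multiplication system with $d\mu=x^{\beta-1}dx\,dy$ has $G(z)=c_\beta x^\beta$, and it is admissible by Plancherel's theorem. The direct sum of these two systems also has $G$ comparable to $x^\beta$, but it is not admissible. For these weights, therefore, the size of $G$ up to constants does not determine admissibility.
\end{remark}

\section{Carleson measures for $A^2_{(m)}$}\label{sec:zen}

Call a finite-valued weight \emph{doubling} if, for some $L\ge1$,
\[
w(s)\le Lw(t)\qquad\text{whenever}\quad t/2\le s\le2t .
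\]
Such a weight may oscillate between increasing and decreasing powers. In this section the implied constants may depend on $L$.

The next result is a $T1$ theorem. Criteria of this kind for Besov--Sobolev spaces on the ball are due to Tchoundja \cite{Tch} and to Volberg and Wick \cite{VW}. The general theory for upper doubling measures is due to Hyt\"onen and Martikainen \cite{HM}. Our proof uses the splitting into a paraproduct and martingale differences which is standard in that theory. Because we estimate a square function, two fixed grids are enough.

\begin{theorem}\label{thm:T1}
Let $w$ be a doubling weight and let $\mu$ be a measure. The embedding $\Lap:L^2_w\to L^2(\mu)$ is bounded if and only if
\begin{equation}\label{eq:T1}
\int_0^\infty\Big|\int_{Q_I}e^{-tz}\,d\mu(z)\Big|^2\frac{dt}{w(t)}\le C\mu(Q_I)\qquad(\forall I).
\end{equation}
More precisely, $\cC(\mu)\approx\cE(\mu)$.
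\end{theorem}

\begin{proof}
Write $\cE=\cE(\mu)$ and $\sigma_j=\sigma(2^{-j})$, and assume that $\cE<\infty$. It suffices to prove $\int_0^\infty|\widehat g|^2\sigma\lesssim\cE\|g\|^2$ for real $g\in L^2(\mu)$ with bounded support. By \eqref{eq:BEC},
\begin{equation}\label{eq:size}
\sigma_j\,\mu(Q_I)\lesssim\cE\,2^j\qquad(|I|=2^j).
\end{equation}

\emph{Step 1: reduction to a square function.} Fix an integer $N$ with $4^N\ge4L$. Let $\psi$ be a large multiple of the $N$-th derivative of a non-zero, non-negative, even function in $C_c^\infty(-\frac16,\frac16)$. Its Fourier transform $\omega$ satisfies $|\omega|\ge1$ on $[1,2]$ and $|\omega(t)|\lesssim\min(t^N,t^{-N})$ for $t>0$. Consequently
\begin{equation}\label{eq:partition}
\sum_{j\in\mathbb Z}\sigma_j|\omega(2^jt)|^2\approx\sigma(t)\qquad(t>0).
\end{equation}
Let $\|\cdot\|_j$ be the norm of $L^2((0,\infty),\sigma_j|\omega(2^jt)|^2dt)$. Put $\psi_j(s)=2^{-j}\psi(2^{-j}s)$, $g_j=g1_{\{x<2^j\}}$ and $\widetilde f(t)=\int e^{-ity}f\,d\mu$. Since $g$ is real, Plancherel's theorem gives
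\[
\cS(g)^2:=\sum_j\sigma_j\int_\R\Big|\int\psi_j(s-y)g_j(z)\,d\mu(z)\Big|^2ds=\frac1\pi\sum_j\|\widetilde{g_j}\|_j^2 .
\]
We claim that
\begin{equation}\label{eq:error}
\sum_j\|\widehat g-\widetilde{g_j}\|_j^2\lesssim\cE\|g\|^2 .
\end{equation}
Let $f_k=g1_{\{2^{k-1}\le x<2^k\}}$. The imaginary axis contributes nothing to $\widehat g-\widetilde{g_j}$, so
\[
\widehat g-\widetilde{g_j}=\sum_{k>j}\widehat{f_k}+\sum_{k\le j}(\widehat{f_k}-\widetilde{f_k}).
\]
By Young's inequality it is enough to bound the $\|\cdot\|_j$-norm of the $k$-th term by a constant times $\cE^{1/2}2^{-|j-k|}\|f_k\|$.

Let $k>j$. Restrict $\mu$ to $\{2^{k-1}\le x<2^k\}$ and translate it to the left by $2^{k-2}$. By \eqref{eq:size}, the new measure gives each $Q_I$ a mass $\lesssim\cE\sigma_k^{-1}|I|$. Carleson's theorem therefore yields
\[
\int_0^\infty e^{2^{k-1}t}|\widehat{f_k}(t)|^2\,dt\lesssim\cE\sigma_k^{-1}\|f_k\|^2 .
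\]
Since $|\omega(2^jt)|^2\lesssim4^{N(j-k)}e^{2^{k-1}t}$ and $\sigma_j\le L^{k-j}\sigma_k$, we get $\|\widehat{f_k}\|_j^2\lesssim\cE4^{j-k}\|f_k\|^2$.

Let $k\le j$. If $f$ is supported in $\{x<2^j\}$, then Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{eq:size} give
\[
\|t\widetilde f\|_j^2\le2\pi\sigma_j\int_\R\Big|\int\psi_j'(s-y)f\,d\mu\Big|^2ds\lesssim\cE4^{-j}\|f\|^2 .
\]
Now
\[
\widehat{f_k}(t)-\widetilde{f_k}(t)=-\int_0^{2^k}e^{-tr}\,t\,\widetilde{f_{k,r}}(t)\,dr,\qquad f_{k,r}:=f_k1_{\{x>r\}} .
\]
So Minkowski's inequality gives $\|\widehat{f_k}-\widetilde{f_k}\|_j\lesssim\cE^{1/2}2^{k-j}\|f_k\|$. This proves \eqref{eq:error}.

From \eqref{eq:partition} and \eqref{eq:error} we conclude that
\begin{equation}\label{eq:reduce}
\int_0^\infty|\widehat g|^2\sigma\,dt\lesssim\cS(g)^2+\cE\|g\|^2,\qquad\cS(1_{Q_I})^2\lesssim\cE\mu(Q_I).
\end{equation}

\emph{Step 2: the square function estimate.} Consider $\mathscr D$ and the shifted grid
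\[
\{2^j([0,1)+n+(-1)^j/3):j,n\in\mathbb Z\}.
\]
At scale $2^j$ their endpoints are at least $2^j/3$ apart. So every interval $(s-2^j/6,s+2^j/6)$ lies in an interval $J$ of length $2^j$ from one of the two grids. For given $J$, let $J^\circ\subset J$ be the set of $s$ for which this inclusion holds. Put
\[
\Gamma_Jg(s):=\int_{Q_J}\psi_j(s-y)g(z)\,d\mu(z),
\]
regarded as an element of $L^2(J^\circ,\sigma_j\,ds)$. On $J^\circ$ this is the inner integral in the definition of $\cS(g)$. Hence the sum of $\|\Gamma_Jg\|^2$ over one grid is at most $\cS(g)^2$, and the sum over both grids is at least $\cS(g)^2$. From now on we fix one grid.

Let $\langle g\rangle_J$ be the $\mu$-average of $g$ over $Q_J$, taken to be $0$ if $\mu(Q_J)=0$. Write
\[
\Gamma_Jg=\langle g\rangle_J\,\Gamma_J1+\Gamma_J(g-\langle g\rangle_J).
\]
By \eqref{eq:reduce}, $\sum_{J\subset I}\|\Gamma_J1\|^2\le\cS(1_{Q_I})^2\lesssim\cE\mu(Q_I)$. Lemma \ref{lem:dyadic} with $M(J)=\mu(Q_J)$ then gives
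\[
\sum_J|\langle g\rangle_J|^2\|\Gamma_J1\|^2\lesssim\cE\|g\|^2 .
\]

For the other term, let $I'$ and $I''$ be the halves of $I$, and put
\[
\Delta_Ig:=g1_{T_I}+\langle g\rangle_{I'}1_{Q_{I'}}+\langle g\rangle_{I''}1_{Q_{I''}}-\langle g\rangle_I1_{Q_I}.
\]
Each $\Delta_Ig$ is supported in $Q_I$ and has integral zero. These functions are orthogonal martingale differences, so $\sum_I\|\Delta_Ig\|^2\le\|g\|^2$. By martingale convergence, $(g-\langle g\rangle_J)1_{Q_J}=\sum_{I\subset J}\Delta_Ig$ in $L^2(\mu)$. The oscillation of $\psi_j(s-\cdot)$ on $I$ is $\lesssim|I|/|J|^2$, so
\[
|\Gamma_J(g-\langle g\rangle_J)(s)|\lesssim\frac1{|J|}\sum_{I\subset J}\frac{|I|}{|J|}\,\mu(Q_I)^{1/2}\|\Delta_Ig\| .
\]
We have $\sum_{I\subset J}\frac{|I|}{|J|}\mu(Q_I)\le2\mu(Q_J)$. The Cauchy--Schwarz inequality and \eqref{eq:size} now give
\[
\|\Gamma_J(g-\langle g\rangle_J)\|^2\lesssim\cE\sum_{I\subset J}\frac{|I|}{|J|}\|\Delta_Ig\|^2 .
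\]
The sum over $J$ is $\lesssim\cE\|g\|^2$. Thus $\cS(g)^2\lesssim\cE\|g\|^2$, and \eqref{eq:reduce} completes the proof.
\end{proof}

Let $m<\infty$, and let $\tilde\nu_0,\dots,\tilde\nu_m$ be non-zero, locally finite, positive Borel measures on $[0,\infty)$ with $\tilde\nu_n[0,2r)\le C\tilde\nu_n[0,r)$ for all $r>0$. The space $A^2_{(m)}$ of \cite{K1,K2} is the isometric image under $\Lap$ of $L^2_{w_{(m)}}$, where
\[
w_{(m)}(t)=2\pi\sum_{n=0}^mt^{2n}\int_0^\infty e^{-2rt}\,d\tilde\nu_n(r).
\]

\begin{corollary}\label{cor:zen}
Let $m<\infty$. A positive Borel measure $\mu$ on $\Cp$ is a Carleson measure for $A^2_{(m)}$ if and only if it is finite on bounded sets and satisfies \eqref{eq:T1} with $w=w_{(m)}$.
\end{corollary}

\begin{proof}
Splitting the integral dyadically shows that $\int e^{-2rt}\,d\tilde\nu_n(r)$ is comparable to $\tilde\nu_n[0,1/t)$. Hence $w_{(m)}$ is bounded below near $0$ and is a doubling weight. A Carleson measure is finite on bounded sets, as one sees by testing on the indicator of $(\varepsilon,2\varepsilon)$ for small $\varepsilon$. Now apply Theorem \ref{thm:T1}. The embedding inequality passes from functions with bounded support to all of $L^2_{w_{(m)}}$ by Fatou's lemma.
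\end{proof}

\begin{remark}
Suppose that $A$ has a Riesz basis of eigenvectors in a Hilbert space, with eigenvalues $\lambda_k$ in the left half-plane, and that $B$ has coefficients $b_k$. Then $\|\Phi u\|^2$ is comparable to $\sum_k|b_k|^2|\Lap u(-\lambda_k)|^2$. So for a doubling weight $w$, Theorem \ref{thm:T1} says that $B$ is $L^2_w$-admissible if and only if
\[
\int_0^\infty\Big|\sum_{-\lambda_k\in Q_I}|b_k|^2e^{\lambda_kt}\Big|^2\frac{dt}{w(t)}\le C\sum_{-\lambda_k\in Q_I}|b_k|^2<\infty\qquad(\forall I).
\]
The eigenvalues need not lie in a sector. We do not treat exponents other than $2$, nor the spaces $A^2_{(\infty)}$ whose weights are neither doubling nor non-decreasing.
\end{remark}

\end{document}
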